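# A short proof of low rank error bounds for projection estimators of density matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koltchinskii (2013) bounded the Hilbert–Schmidt error of a projection estimator of a density matrix in terms of the rank of the target and the operator norm of the noise. A proof of a few lines is given for this theorem and for its oracle version, with the constant $(1+\sqrt2)^2$ replaced by the optimal constant $4$. The noise is shifted to make it nonnegative and is then replaced by a matrix of low rank. Neither the nuclear norm nor the eigenvalues of the error are used. The Bernstein type inequalities that control the noise are also proved, with unchanged constants, without Lieb's concavity theorem.

*Keywords and phrases:* low rank matrix estimation, oracle inequality, Nyström approximation, noncommutative Bernstein inequality, quantum state tomography.

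## 1. Introduction

Let $\mathbb H_m$ be the space of Hermitian $m\times m$ matrices with inner product $\langle A,B\rangle=\mathrm{tr}(AB)$, and let
$$\mathcal S:=\{S\in\mathbb H_m:\ S\ge0,\ \mathrm{tr}(S)=1\}$$
be its subset of *density matrices*. In the regression model of quantum state tomography, one observes independent pairs $(X_j,Y_j)\in\mathbb H_m\times\mathbb R$ such that
$$\mathbb E(Y_j|X_j)=\langle\rho,X_j\rangle,\qquad j=1,\dots,n,$$
where $\rho\in\mathcal S$ is unknown. We assume that the design is *isotropic* on average: $n^{-1}\sum_j\mathbb E\langle A,X_j\rangle X_j=A$ for all $A\in\mathbb H_m$. Then
$$Z:=n^{-1}\sum_{j=1}^nY_jX_j$$
has expectation $\rho$. Let $\hat\rho$ be the projection of $Z$ onto a closed convex set $\mathbb D\subset\mathcal S$ containing $\rho$, and let $\Delta$ be the operator norm of $Z-\rho$. The main result of Koltchinskii [8, Theorem 1] is the bound
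$$\|\hat\rho-\rho\|_2^2\le\min\bigl(4\Delta,\ (1+\sqrt2)^2\Delta^2\,\mathrm{rank}(\rho)\bigr).\tag{1.1}$$
It shows that $\hat\rho$ adapts to the rank although no penalty is imposed.

The proof in [8] follows Koltchinskii, Lounici and Tsybakov [9]. It adds a nuclear norm penalty, which is constant on $\mathbb D$, and then uses the subdifferential of this norm, monotonicity of subdifferentials and a block decomposition of the error. For $\mathbb D=\mathcal S$, further bounds were obtained by Xia and Koltchinskii [16] and by Guta, Kahn, Kueng and Tropp [7]. The shortest route to (1.1) that we can assemble from the literature goes through a comparison of the nuclear and Hilbert–Schmidt distances between states, due to Coles, Cerezo and Cincio [4]; see also Zhao [17, Lemma 5].

These arguments show, in one form or another, that the *error* behaves like a matrix of low rank. In Section 2 we reduce the rank of the *noise* instead, so that no information on the structure of the error is needed. That section contains the whole proof of (1.1) and relies on no cited result. Section 3 simplifies the probabilistic part of [8], and Section 4 combines the two parts.

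## 2. Error bounds for low rank density matrices

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Hilbert–Schmidt norm and $I$ for the identity matrix. Recall that $\|B\|_2^2\le\|B\|^2\,\mathrm{rank}(B)$, and that $\langle B,C\rangle\ge0$ whenever $B,C\ge0$. The estimator is
$$\hat\rho:=\mathrm{argmin}_{S\in\mathbb D}\bigl[\|S\|_2^2-2\langle Z,S\rangle\bigr]=\mathrm{argmin}_{S\in\mathbb D}\|S-Z\|_2^2,\tag{2.1}$$
and we put
$$\Xi:=Z-\rho,\qquad\Delta:=\|\Xi\|.$$
The results of this section are deterministic and hold for every $Z\in\mathbb H_m$.

**Theorem 1.** *Let $\mathbb D\subset\mathcal S$ be closed and convex, and let $\rho\in\mathbb D$. Then*
$$\|\hat\rho-\rho\|_2^2\le\min\bigl(2\Delta,\ 4\Delta^2\,\mathrm{rank}(\rho)\bigr).$$
*In particular, (1.1) holds.*

*Proof.* Put $A:=\Delta I-\Xi$, so that $0\le A\le2\Delta I$. Given $S\in\mathbb D$, let $P$ be the orthogonal projector onto the range of $A^{1/2}S$, and set
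$$A_S:=A^{1/2}PA^{1/2}.$$
This matrix has norm at most $2\Delta$ and rank at most $\mathrm{rank}(S)$, so $\|A_S\|_2^2\le4\Delta^2\,\mathrm{rank}(S)$. We have
$$\langle\rho-\hat\rho,S-\hat\rho\rangle\ \le\ \langle-\Xi,S-\hat\rho\rangle\ =\ \langle A,S-\hat\rho\rangle\ \le\ \langle A_S,S-\hat\rho\rangle.\tag{2.2}$$
The first step says that $u\mapsto\|\hat\rho+u(S-\hat\rho)-Z\|_2^2$, whose minimum on $[0,1]$ is at $0$, has a nonnegative derivative there. The second holds because $\mathrm{tr}(S-\hat\rho)=0$. For the third, the matrix $A-A_S=A^{1/2}(I-P)A^{1/2}$ annihilates $S$ and is nonnegative, so $\langle A-A_S,S\rangle=0\le\langle A-A_S,\hat\rho\rangle$.

Now take $S=\rho$. The third expression in (2.2) gives $\|\hat\rho-\rho\|_2^2\le\langle A,\rho\rangle\le2\Delta$. The fourth gives $\|\hat\rho-\rho\|_2\le\|A_\rho\|_2$ by the Cauchy–Schwarz inequality. $\square$

The same line (2.2) yields the oracle inequality [8, Theorem 2], again with $4$ in place of $(1+\sqrt2)^2$.

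**Theorem 2.** *In the setting of Theorem 1,*
$$\|\hat\rho-\rho\|_2^2\le\inf_{S\in\mathbb D}\bigl[\|S-\rho\|_2^2+4\Delta^2\,\mathrm{rank}(S)\bigr].$$

*Proof.* Let $S\in\mathbb D$ and $H:=S-\hat\rho$. By (2.2),
$$\|\hat\rho-\rho\|_2^2-\|S-\rho\|_2^2=2\langle\rho-\hat\rho,H\rangle-\|H\|_2^2\le2\langle A_S,H\rangle-\|H\|_2^2\le\|A_S\|_2^2.\qquad\square$$

Neither constant of Theorem 1 can be lowered in a bound valid for all $Z$ and $m$. To see this, let $Q$ be an orthogonal projector of rank $r<m$, and take $\mathbb D=\mathcal S$, $\rho=Q/r$ and $Z=I/(2r)$. Then $\Delta=1/(2r)$ and $\hat\rho=I/m$, so
$$\|\hat\rho-\rho\|_2^2=\frac1r-\frac1m,\qquad 2\Delta=4\Delta^2r=\frac1r.$$
The ratio of these quantities tends to $1$ as $m\to\infty$.

The matrix $A_S$ is a known object. It is the Nyström approximation of $A$ in the projection form used by Gittens and Mahoney [5], and $A-A_S$ is a generalized Schur complement, or shorted operator (Anderson and Trapp [2]). The first step of (2.2) is the usual optimality condition for a projection. What appears to be new is the application of the Nyström construction to the shifted noise $\Delta I-\Xi$.

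For comparison, the route through [4] reads as follows, with $H=\rho-\hat\rho$ and $\|\cdot\|_1$ the nuclear norm:
$$\|H\|_2^2\le\langle-\Xi,H\rangle\le\Delta\|H\|_1\le2\Delta\sqrt{\mathrm{rank}(\rho)}\,\|H\|_2.$$
It also gives the constant $4$, so the improved constant is implicit in earlier work. Its second step needs the duality of the nuclear and operator norms. Its last step is a theorem in its own right: one splits $H$ into positive and negative parts, equates their traces, bounds the rank of the positive part by Weyl's eigenvalue inequalities or a dimension count, and compares two norms of that part. In (2.2), the duality and this spectral analysis are replaced by the two relations $(A-A_S)S=0$ and $A-A_S\ge0$, both immediate from the definition of $A_S$.

## 3. Bernstein type inequalities without Lieb's theorem

In this section, $X_1,\dots,X_n$ are arbitrary independent random matrices in $\mathbb H_m$ with mean zero. Put
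$$S_n:=\sum_{j=1}^nX_j,\qquad B_n:=\Bigl\|\sum_{j=1}^n\mathbb EX_j^2\Bigr\|,\qquad\sigma^2:=\frac{B_n}n,$$
and exclude the trivial case $B_n=0$. The first statement is Tropp's form [15] of the inequality of Ahlswede and Winter [1].

**Theorem 3.** *If $\|X_j\|\le U$ a.s. for every $j$, then, for $t>0$,*
$$\mathbb P\{\|S_n\|\ge t\}\le2m\exp\Bigl\{-\frac{t^2}{2B_n+2Ut/3}\Bigr\}.$$

The second statement is [8, Theorem 4]. Let $\psi:\mathbb R_+\to\mathbb R_+$ be convex and nondecreasing with $\psi(0)=0$, and suppose that, for some $p\ge1$,
$$\psi(u)\ge e^u-1-u\quad(u\ge1),\qquad\psi(u)\ge u^p\quad(u\ge0).\tag{3.1}$$
Such a function is an increasing bijection of $\mathbb R_+$.

**Theorem 4.** *Let $M>0$ satisfy $\mathbb E\psi^2(\|X_j\|/M)\le1$ for every $j$. For $0<\delta<2/\psi(1)$, put*
$$\bar U:=M\psi^{-1}\Bigl(\frac{2M^2}{\delta\sigma^2}\Bigr).$$
*If $0<t\bar U\le(e-1)(1+\delta)B_n$, then*
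$$\mathbb P\{\|S_n\|\ge t\}\le2m\exp\Bigl\{-\frac{t^2}{2(1+\delta)B_n+2\bar Ut/3}\Bigr\}.$$
*For all larger $t$,*
$$\mathbb P\{\|S_n\|\ge t\}\le2m\exp\Bigl\{-\frac t{(e-1)\bar U}\Bigr\}.$$

The proofs in [8] and [15] rest on Lieb's concavity theorem [10]. We need only the more elementary Golden–Thompson inequality [6, 14],
$$\mathrm{tr}(e^{H+W})\le\mathrm{tr}(e^He^W),\qquad H,W\in\mathbb H_m.\tag{3.2}$$
Used as in [1], it leads to $\sum_j\|\mathbb EX_j^2\|$ instead of $B_n$. Oliveira [12, 13] reached $B_n$ from (3.2) by keeping the variance terms inside the exponential, and we borrow this idea. His Bernstein type bound has the denominator $8B_n+4Ut$. The method of exchangeable pairs [11] also avoids Lieb's theorem, at the price of larger constants. No loss occurs if (3.2) is followed by Klein's inequality $\mathrm{tr}(e^H(I+V))\le\mathrm{tr}(e^{H+V})$ (see Carlen [3]), whose one-line proof is included below.

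**Lemma 1.** *Let $W_1,\dots,W_n$ be independent random matrices in $\mathbb H_m$. Suppose that each $e^{W_j}$ is integrable and $\mathbb Ee^{W_j}\le I+V_j$ with $V_j\in\mathbb H_m$ nonrandom. Then*
$$\mathbb E\,\mathrm{tr}(e^{W_1+\dots+W_n})\le\mathrm{tr}(e^{V_1+\dots+V_n}).$$

*Proof.* Fix $j$ and $H\in\mathbb H_m$. Let $f_1,\dots,f_m$ be orthonormal eigenvectors of $H$ with eigenvalues $h_1,\dots,h_m$, and put $v_k:=f_k^*V_jf_k$. By (3.2),
$$\mathbb E\,\mathrm{tr}(e^{H+W_j})\le\mathrm{tr}\bigl(e^H(I+V_j)\bigr)=\sum_ke^{h_k}(1+v_k)\le\sum_ke^{h_k+v_k}\le\mathrm{tr}(e^{H+V_j}).$$
The last step is Jensen's inequality $\exp(f_k^*Cf_k)\le f_k^*e^Cf_k$ for $C=H+V_j$. Apply this bound for $j=n,\dots,1$, conditionally on $W_1,\dots,W_{j-1}$, with $H=\sum_{i<j}W_i+\sum_{i>j}V_i$. $\square$

*Proof of Theorems 3 and 4.* What remains is the classical scalar computation, together with the truncation used in [8]. Write $e^u=1+u+u^2\phi(u)$. The function $\phi(u)=\int_0^1(1-s)e^{su}\,ds$ increases on $\mathbb R$, and $\phi(0)=1/2$. We first show that
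$$\mathbb P\{\|S_n\|\ge t\}\le2m\exp\{-\lambda t+v\lambda^2\phi(\lambda R)\}.\tag{3.3}$$
For Theorem 3, the parameters are $v=B_n$, $R=U$ and any $\lambda>0$. For Theorem 4, they are $v=(1+\delta)B_n$, $R=\bar U$ and $0<\lambda\le1/R$. Since
$$e^{\lambda\|S_n\|}\le\mathrm{tr}(e^{\lambda S_n})+\mathrm{tr}(e^{-\lambda S_n}),$$
Markov's inequality and Lemma 1 reduce (3.3) to finding matrices $V_j$ with
$$\mathbb Ee^{\pm\lambda X_j}\le I+V_j,\qquad\Bigl\|\sum_jV_j\Bigr\|\le v\lambda^2\phi(\lambda R).\tag{3.4}$$

For $|x|\le R$, we have $e^{\lambda x}\le1+\lambda x+\lambda^2\phi(\lambda R)x^2$. Under the assumptions of Theorem 3, this applies to every eigenvalue of $\pm X_j$, so (3.4) holds with $V_j=\lambda^2\phi(\lambda R)\mathbb EX_j^2$.

Under the assumptions of Theorem 4, (3.1) gives $\mathbb E\|X_j\|^{2p}\le M^{2p}$, and hence $\sigma^2\le M^2$. Therefore $\psi(R/M)\ge2/\delta>\psi(1)$, so that $R>M$ and $\lambda<1/M$. For $|x|>R$ and $u:=|x|/M>1$, it follows that
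$$e^{\lambda x}-1-\lambda x\le\lambda^2M^2u^2\phi(u)\le\lambda^2M^2\psi(u)\le\frac{\lambda^2M^2\psi^2(u)}{\psi(R/M)}=\frac{\lambda^2\delta\sigma^2}2\psi^2(u).$$
Applying the two scalar bounds to the eigenvalues of $\pm X_j$, we obtain
$$e^{\pm\lambda X_j}\le I\pm\lambda X_j+\lambda^2\phi(\lambda R)X_j^2+\frac{\lambda^2\delta\sigma^2}2\,\psi^2\Bigl(\frac{\|X_j\|}M\Bigr)I.$$
As $1/2\le\phi(\lambda R)$, (3.4) holds with $V_j=\lambda^2\phi(\lambda R)(\mathbb EX_j^2+\delta\sigma^2I)$. This proves (3.3) in both cases.

Now put $y:=tR/v$ and take $\lambda=R^{-1}\log(1+y)$. This choice is always admissible for Theorem 3, and it is admissible for Theorem 4 when $y\le e-1$. The exponent in (3.3) becomes
$$-\frac v{R^2}\bigl[(1+y)\log(1+y)-y\bigr]\le-\frac v{R^2}\cdot\frac{y^2}{2+2y/3}=-\frac{t^2}{2v+2Rt/3}.$$
Indeed, the two functions of $y$ vanish at $0$ together with their first derivatives, and their second derivatives satisfy $(1+y)^{-1}\ge(1+y/3)^{-3}$. If $y>e-1$, take $\lambda=1/R$. The exponent is then
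$$-\frac tR\Bigl(1-\frac{e-2}y\Bigr)\le-\frac t{(e-1)R}.\qquad\square$$

## 4. Application to quantum state tomography

The applications in [8, Section 4] depend on the four theorems of that paper only through their statements, so they follow from Theorems 1–4 above. As an illustration, we work out explicit constants for bounded responses.

Return to the model of Section 1, and suppose that $\|X_j\|\le U_X$ and $|Y_j|\le U_Y$ a.s. For $t>0$, put
$$s:=t+\log(2m),\qquad\varepsilon:=U_Y\sqrt{\frac{2ms}n}+\frac{4U_XU_Ys}{3n}.$$

**Corollary 1.** *Let $\mathbb D\subset\mathcal S$ be closed and convex, and let $\rho\in\mathbb D$. With probability at least $1-e^{-t}$,*
$$\|\hat\rho-\rho\|_2^2\le\min\Bigl(2\varepsilon,\ \inf_{S\in\mathbb D}\bigl[\|S-\rho\|_2^2+4\varepsilon^2\,\mathrm{rank}(S)\bigr]\Bigr).$$

*Proof.* The matrices $W_j:=Y_jX_j-\mathbb E(Y_jX_j)$ are independent and centered, and their sum is $n\Xi$. They satisfy $\|W_j\|\le2U_XU_Y$ and $\mathbb EW_j^2\le U_Y^2\,\mathbb EX_j^2$. Expanding $X_j$ in the standard orthonormal basis $E_1,\dots,E_{m^2}$ of $\mathbb H_m$ and using isotropy, we get
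$$n^{-1}\sum_j\mathbb EX_j^2=\sum_kE_k^2=mI.$$
Thus Theorem 3 applies with $U=2U_XU_Y$ and $B_n\le b:=nmU_Y^2$. The number $z:=n\varepsilon=\sqrt{2bs}+2Us/3$ satisfies $z^2\ge s(2b+2Uz/3)$, so
$$\mathbb P\{\Delta\ge\varepsilon\}\le2me^{-s}=e^{-t}.$$
On the complementary event, apply Theorems 1 and 2. $\square$

For Pauli measurements of $k$ qubits, $m=2^k$, and $X_j$ is $\sqrt m$ times a tensor product of $k$ factors drawn independently and uniformly from the three Pauli matrices and the identity. This design is isotropic. The outcome $Y_j$ is an eigenvalue of $X_j$, so $U_X=U_Y=\sqrt m$. If $s\le n$, then $\varepsilon\le3m\sqrt{s/n}$, and with probability at least $1-e^{-t}$,
$$m^{-2}\|\hat\rho-\rho\|_2^2\le\min\Bigl(\frac6m\sqrt{\frac sn},\ \frac{36\,\mathrm{rank}(\rho)\,s}n\Bigr).$$
This is bound (4.4) of [8] with explicit constants.
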